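# How Irregular Can Local Training Be? A Sharp Threshold for Distributed ADMM with Random Local Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** In LT-ADMM, each agent takes $\tau$ gradient steps between communication rounds. The fixed points do not depend on $\tau$, so one might let every agent take as many steps as it happens to manage in each round. We determine when this is safe. Let $\nu$ be the long-run variance of the number of steps divided by its squared mean, and let $\alpha$ be the ADMM relaxation parameter, which is $1/2$ in LT-ADMM. The threshold is $\alpha\nu=1$, with an extra factor $1-1/N$ for $N$ independent agents. For small step-sizes, on every connected graph and for all smooth costs bounded below, the algorithm converges below the threshold and diverges exponentially in mean square above it. For convex costs and uncorrelated rounds, convergence holds up to the threshold with the full step-size $1/L$. This gives accelerated communication complexity for strongly convex costs under conditions on two moments only. Above the threshold, LT-ADMM can also diverge almost surely.

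## I. Introduction

In distributed learning, $N$ agents with private costs $f_i:\mathbb R^n\to\mathbb R$ exchange messages over a graph to solve

$$
\min_{x\in\mathbb R^n}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i. \tag{1}
$$

Local training saves communication by placing several gradient steps between two exchanges. Ren, Bastianello, Johansson and Parisini [1] combine it with distributed ADMM in the algorithm LT-ADMM. Their theory uses a common, constant number of steps $\tau$. They also report an experiment in which half of the agents take two steps, the other half take five, and the method still converges.

The speed of a device also changes over time. LT-ADMM looks well suited to this, since a fixed point remains fixed whatever number of steps each agent takes. We therefore ask: *how random can the amount of local work be before the algorithm stops converging?*

The contributions are the following.

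- We find the exact threshold for numbers of steps driven by a Markov chain. It is $\alpha\nu=1$ when the agents fluctuate together, and $\alpha\nu(1-1/N)=1$ when they are independent and identically distributed. For small step-sizes it depends on neither the graph nor the costs, which may be nonconvex (Theorems 1 and 2). Reducing the step-sizes does not remove the instability, but reducing $\alpha$ does.
- For convex costs and uncorrelated rounds, we prove convergence up to the threshold with step-size $1/L$. The agents may have different means and arbitrary mutual dependence (Theorem 3). For strongly convex costs the rate is accelerated (Corollary 1).
- For $\alpha=1/2$, we show that divergence occurs throughout the penalty range of [1]. On long paths with small penalties it occurs with probability one (Theorem 4).

### A. Comparison with the state of the art

Table I lists the closest guarantees for local training.

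**Table I.** Models of local work. Here n.c., c. and s.c. mean nonconvex, convex and strongly convex.

| Algorithm | Number of local steps | Local step-size | Costs |
|---|---|---|---|
| LT-ADMM [1] | constant, common | $O(1/\tau^2)$ | n.c., c. |
| LED [3], LPDVR [4] | constant, common | $O(1/\tau)$ | n.c., c., s.c. |
| FedNova [5], FedLin [6], HEW [7] | unequal, compensated by rescaling | $O(1/\tau_i)$ | various |
| ProxSkip [8], GradSkip [9] | geometric | $1/L$ | s.c. |
| Theorems 1, 2 | Markov, sharp threshold | small | n.c. |
| Theorem 3 | any law with $\alpha\nu<1$ | $1/L$ | c., s.c. |

The server-based methods [5]–[7] handle unequal work by dividing the step-size or the update by the number of steps. We study what happens without such compensation.

ProxSkip and GradSkip obtain accelerated rates from random numbers of plain gradient steps. Their randomness is generated by the algorithm and is geometric. Theorem 3 lets the environment choose the law. Acceleration is also possible by solving local proximal problems to a prescribed accuracy [10], which cannot be ensured when the work is imposed externally.

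Related results concern uncoordinated step-sizes that are constant [11], vary in a prescribed interval under strong convexity [12], or have summable variation [13]. In asynchronous ADMM [2], active agents solve their subproblems exactly, and the auxiliary updates of inactive agents are skipped. Here all auxiliary variables are updated in every round. To our knowledge, no sharp threshold of the present kind has been published.

The mechanism is classical in physics: random variation of an oscillator's parameters pumps energy into it [14]. We use the perturbed Lyapunov functions of stochastic averaging [15] and Khasminskii's logarithmic Lyapunov functions [16]. The new parts are the threshold itself and its proof for nonlinear costs, including long local runs to which linearization does not apply.

*Outline.* Section II describes the model. Section III states and discusses the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

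*Notation.* We write $\|x\|_M^2=\langle x,Mx\rangle$, $M^\dagger$ for the pseudoinverse, and $\circ$ for the entrywise product. An $N\times N$ matrix acts blockwise on $\mathbb R^{Nn}$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. The Laplacian $\mathbf L$ has smallest nonzero eigenvalue $\lambda_l$ and largest eigenvalue $\lambda_u$. The symbol $\mathbb E_k$ denotes expectation given the history before round $k$.

## II. Problem Formulation and Algorithm Design

### A. Problem formulation

**Assumption 1.** The graph is undirected and connected, and $N\ge2$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

For the convex results we add the following.

**Assumption 3.** Each $f_i$ is convex, and $F$ has a minimizer $x^*$.

### B. Algorithm design

Fix $\gamma,\beta,\rho>0$ and $\alpha\in(0,1)$. In round $k$, agent $i$ takes $\tau_{i,k}\in\{0,1,2,\dots\}$ steps from $\phi_{i,k}^0=x_{i,k}$ and then communicates:

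$$
\begin{aligned}
\phi_{i,k}^{l+1}&=\phi_{i,k}^l-\gamma\nabla f_i(\phi_{i,k}^l)-\beta\Big(\rho d_ix_{i,k}-\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\\
x_{i,k+1}&=\phi_{i,k}^{\tau_{i,k}},\\
z_{ij,k+1}&=(1-\alpha)z_{ij,k}-\alpha z_{ji,k}+2\alpha\rho x_{j,k+1}.
\end{aligned} \tag{2}
$$

The last line is the relaxed ADMM update of [2]. For $\alpha=1/2$ and $\tau_{i,k}\equiv\tau$, (2) is LT-ADMM with exact gradients. We take deterministic $x_{i,0}$ and $z_{ij,0}=\rho x_{i,0}$, which is the initialization of [1] when $\rho=1$.

### C. Models of local work

Let $\tau_i>0$ be the mean number of steps of agent $i$. The first model allows correlation across both agents and rounds.

**Assumption 4.** We have $\tau_{i,k}=\tau_it_i(\xi_{k+1})$, where $(\xi_k)$ is a stationary, irreducible, aperiodic, finite Markov chain and $\mathbb E\,t_i(\xi_0)=1$. The history before round $k$ is $\xi_0,\dots,\xi_k$.

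Define the long-run covariance matrix

$$
\Sigma_{ij}=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(t_i(\xi_0),t_j(\xi_h)\big).
$$

We call $\Sigma_{ii}$ the *dispersion* of agent $i$. For independent rounds it equals $\operatorname{Var}(\tau_{i,k})/\tau_i^2$.

Let $\Pi$ be the orthogonal projector in $\mathbb R^N$ onto the complement of $(\tau_i^{-1/2})_{i=1}^N$. Set

$$
H=\Pi\circ\Sigma,\qquad \nu_+=\lambda_{\max}(H),\qquad \nu_-=\min_{\Pi a=a,\ \|a\|=1}\langle a,Ha\rangle.
$$

The Schur product theorem, applied to $\Pi$ and $I-\Pi$, gives $0\preceq H\preceq\operatorname{diag}(\Sigma_{ii})$. Hence $\nu_+\le\max_i\Sigma_{ii}$. If every agent has dispersion $\nu$, then

$$
\nu_+=\nu_-=\begin{cases}\nu,&\text{if }t_1=\dots=t_N,\\ (1-1/N)\nu,&\text{if the agents' work processes are i.i.d.}\end{cases} \tag{3}
$$

Indeed, $H=\nu\Pi$ in the first case and $H=(1-1/N)\nu I$ in the second.

The second model has uncorrelated rounds, but requires neither boundedness nor stationarity.

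**Assumption 5.** For all $i,k$, we have $\mathbb E_k\tau_{i,k}=\tau_i$ and $\mathbb E_k(\tau_{i,k}-\tau_i)^2\le\nu\tau_i^2$.

## III. Convergence Analysis and Discussion

The local multipliers

$$
u_{i,k}=\frac{\beta}{2\gamma}\sum_{j\in\mathcal N_i}\big[z_{ji,k}-z_{ij,k}+2\alpha\rho(x_{j,k}-x_{i,k})\big]
$$

sum to zero. We measure progress by $\mathcal D_k=\mathbb E\mathcal R_k$, where

$$
\mathcal R_k=\gamma\sum_i\tau_i\|\nabla f_i(x_{i,k})+u_{i,k}\|^2+\frac{\beta\rho}{2\gamma}\sum_{\text{edges }\{i,j\}}\|x_{i,k}-x_{j,k}\|^2.
$$

If $\mathcal R_k=0$, the agents agree on a stationary point of (1).

Let $\bar x_k$ be the average of the $x_{i,k}$ with weights proportional to $1/\tau_i$. With $\tau_l=\min_i\tau_i$ and $\tau_u=\max_i\tau_i$, define

$$
s=\beta\rho\max_i\tau_id_i,\qquad s_l=\tfrac12\beta\rho\tau_l\lambda_l,\qquad \Lambda=\gamma L\tau_u,\qquad \varepsilon=\frac{s}{\sqrt{s_l}}+\frac{\Lambda}{s_l}.
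$$

Thus $\varepsilon$ is small when $\beta$ and $\gamma/\beta$ are small. If $\alpha=1/2$ and the $\xi_k$ are independent, one may use $\varepsilon=\sqrt s+\Lambda/s_l$ instead.

### A. The threshold for small step-sizes

In the next two theorems, the positive constants $\bar\varepsilon,c,C$ depend only on $\alpha$ and the work process.

**Theorem 1 (Nonconvex case, convergence).** Let Assumptions 1, 2 and 4 hold, with $\alpha\nu_+<1$. If $\varepsilon\le\bar\varepsilon$, then

$$
\sum_{k\ge0}\mathcal D_k\le C\Big(N\big(F(\bar x_0)-F^*\big)+\frac{\mathcal D_0}{s_l}\Big).
$$

In particular, $\mathcal R_k\to0$ almost surely and in expectation.

**Theorem 2 (Nonconvex case, divergence).** Let Assumptions 1, 2 and 4 hold, with $\alpha\nu_->1$. Suppose that $\varepsilon\le\bar\varepsilon$ and

$$
\sum_i\frac{\|x_{i,0}-\bar x_0\|^2}{\gamma\tau_i}>C\Big(N\big(F(\bar x_0)-F^*\big)+\gamma\sum_i\tau_i\|\nabla f_i(x_{i,0})\|^2\Big). \tag{4}
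$$

Then $\mathcal D_k\ge a(1+cs_l)^k$ for some $a>0$ and all $k$.

If the initial models are not all equal, (4) holds for all sufficiently small $\gamma$. Theorem 2 therefore applies to every admissible collection of costs, including strongly convex ones. By (3), the two theorems give the exact threshold for common work and for i.i.d. agents.

### B. Convergence with the full step-size

Here the positive constants $\bar s,c,C$ depend only on $\alpha$ and $\nu$.

**Theorem 3 (Convex case).** Let Assumptions 1–3 and 5 hold, with $\alpha\nu<1$. If $\gamma\le1/L$ and $s\le\bar s$, then almost surely all $x_{i,k}$ converge to a common minimizer of $F$. Moreover, $\sum_{k\ge0}\mathcal D_k\le CV_0$, where

$$
V_0=\sum_i\left[\frac{\|x_{i,0}-x^*\|^2}{\gamma\tau_i}+\gamma\tau_i\Big(\|\nabla f_i(x_{i,0})\|^2+\frac{\|\nabla f_i(x^*)\|^2}{s_l}\Big)\right].
$$

**Corollary 1 (Strongly convex case).** If, in addition, each $f_i$ is $\mu$-strongly convex, then

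$$
\mathbb E\sum_i\frac{\|x_{i,k}-x^*\|^2}{\gamma\tau_i}\le CV_0\exp(-ck/K_*),\qquad K_*=\frac1{\gamma\mu\tau_l}+\frac{1+\Lambda}{s_l}.
$$

The threshold in Theorem 3 cannot be raised for any $\gamma$. To see this, apply Theorem 2 to common work, independent rounds and constant costs, for which $L$ can be taken arbitrarily small.

### C. Stronger divergence for LT-ADMM

Theorem 2 concerns small $\beta$, and growth in mean square could be caused by rare events. The next result addresses both points.

**Theorem 4.** Let Assumption 1 hold and $\alpha=1/2$. Let the costs be constant and the initial models not all equal. Let the $\tau_{i,k}$ be bounded and i.i.d. over agents and rounds, with mean $\tau$ and dispersion $\nu>2$.

1. If $(1-1/N)\nu>2$, then $\mathcal D_k$ grows exponentially for every $\gamma>0$ and every $\beta\le2/(\tau\lambda_u\rho)$.
2. Suppose that the graph is a path and that $N>33\nu/(\nu-2)$ is a power of two. Then, for all sufficiently small $\beta$,
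$$\liminf_{k\to\infty}k^{-1}\log\mathcal R_k>0\quad\text{almost surely.}$$

The range in part 1 contains the entire range of $\beta$ used in [1].

### D. Discussion

*1) Choice of the relaxation parameter.* Any work process satisfying Assumption 4 can be accommodated by choosing $\alpha\max_i\Sigma_{ii}<1$ and suitably small step-sizes. This needs no additional messages or memory. The agents need not know in advance how many steps they will complete.

*2) Convergence rates.* Let $\tau_H=N/\sum_i\tau_i^{-1}$. Since $\sum_iu_{i,k}=0$, the Cauchy–Schwarz inequality gives

$$
\Big\|\frac1N\sum_i\nabla f_i(x_{i,k})\Big\|^2\le\frac{\mathcal R_k}{N\gamma\tau_H}.
$$

Theorem 1 thus yields the leading term $O\big((F(\bar x_0)-F^*)/(K\gamma\tau_H)\big)$ after $K$ rounds. The harmonic mean replaces the $\tau$ of [1].

In Corollary 1, take $\tau_i=\tau\ge1$, $\gamma=1/L$ and $s=\bar s$. With $\kappa=L/\mu$ and $\chi=\lambda_u/\lambda_l$, we get $K_*=O(\kappa/\tau+\tau\chi)$, because $\max_id_i\le\lambda_u$. If $\kappa\ge\chi$ and $\tau\asymp\sqrt{\kappa/\chi}$, then $K_*=O(\sqrt{\kappa\chi})$. This matches the order of the worst-case communication lower bound of [17], for every law of local work below the threshold.

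*3) Scope.* The convergence theorems use exact gradients. The divergence theorems cover both algorithms of [1] with full batches. We do not settle equality in the threshold, or the gap between $\nu_-$ and $\nu_+$ for general dependence between agents. For correlated rounds, we prove convergence only with small step-sizes.

## IV. Examples

These values are computed from the theorems; they are not simulations.

*Constant, unequal work.* Here the dispersion is zero. Theorems 1 and 3 give convergence with exact gradients for arbitrary fixed $\tau_i$, the uncoordinated setting tested in [1].

*Geometric work.* A geometric law on $\{1,2,\dots\}$ has $\nu<1$. It is below the threshold for every $\alpha$.

*Idle rounds.* Suppose that each agent completes a fixed number of steps with probability $p$, independently in each round, and otherwise only communicates. Then $\nu=1/p-1$, and $\alpha\nu<1$ becomes $p>\alpha/(1+\alpha)$. For LT-ADMM this is $p>1/3$.

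*Persistent slowdowns.* Take the values of [1]: $N=10$, $\alpha=1/2$, and either two or five steps. Let each agent switch independently between the two speeds, with probability $1/M$ per round, where $M>1$. The lag-$h$ correlation is $(1-2/M)^{|h|}$, so

$$
\nu=\frac9{49}(M-1),\qquad \alpha\nu_\pm=\frac{81}{980}(M-1).
$$

For small step-sizes, LT-ADMM converges when $M\le13$. When $M\ge14$, it diverges in mean square from unequal initial models.

## V. Concluding Remarks

The tolerance of LT-ADMM to random local work is determined by the dispersion of that work, and the critical value is the reciprocal of the relaxation parameter. It remains to extend the convergence results to stochastic gradients, and the full-step-size result to correlated rounds.

## Appendix I. Proof Sketch of the Main Theorems

This appendix is only a guide to the proofs. After rescaling, let $g$ be the initial local search direction and $X$ the disagreement term of $\mathcal R_k$. A primal-dual energy changes per round by about

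$$
\tfrac{1+\nu}2\|g\|^2-(1+\alpha)X,
$$

while the Lagrangian changes by about $-\|g\|^2+2\alpha X$. Adding $\theta$ times the second expression to the first makes both coefficients negative exactly when

$$
\frac{1+\nu}2<\theta<\frac{1+\alpha}{2\alpha}. \tag{5}
$$

Such a $\theta$ exists if and only if $\alpha\nu<1$. If $\alpha\nu>1$, a $\theta$ satisfying the reversed inequalities makes both coefficients positive.

## Appendix II. Preliminary Analysis

Let $\Gamma=\operatorname{diag}(\gamma\tau_i)$ and $\mathbf M=2\operatorname{diag}(d_i)-\mathbf L\succeq0$. Define

$$
S=\frac{\beta\rho}{2\gamma}\Gamma^{1/2}\mathbf L\Gamma^{1/2},\qquad Q=\frac{\beta\rho}{2\gamma}\Gamma^{1/2}\mathbf M\Gamma^{1/2}.
$$

Since $S+Q=\beta\rho\operatorname{diag}(\tau_id_i)$, we have $0\preceq S,Q\preceq sI$. The nonzero eigenvalues of $S$ are those of $\frac{\beta\rho}{2\gamma}\mathbf L^{1/2}\Gamma\mathbf L^{1/2}$, so they lie in $[s_l,s]$. Also, $S^\dagger S=\Pi$.

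In the appendices, $x$ denotes the stacked models multiplied by $\Gamma^{-1/2}$, and $u$ the stacked multipliers multiplied by $\Gamma^{1/2}$. Thus $u\in\operatorname{range}S$. We replace $f_i$ by $f_i(\sqrt{\gamma\tau_i}\,\cdot)$, which is $\gamma L\tau_i$-smooth, and put $f(x)=\sum_if_i(x_i)$. The round index is omitted, and $+$ denotes the next round.

**Lemma 1.** In each round, agent $i$ takes $\tau_{i,k}$ gradient steps of size $1/\tau_i$ on $f_i+\langle v_i,\cdot\rangle$, starting from $x_i$. Here

$$
\begin{gathered}
v=u+(1+2\alpha)Sx+(1-2\alpha)Qr,\qquad r=x-y,\\
u^+=u+2\alpha Sx,\qquad y^+=y+2\alpha r,
\end{gathered} \tag{6}
$$

with $y_0=x_0$ and $u_0=-(1+2\alpha)Sx_0$. In particular, $v_0=r_0=0$.

*Proof.* Work first in the original variables. By (2),

$$
\begin{aligned}
z_{ji}^+-z_{ij}^+&=z_{ji}-z_{ij}+2\alpha\rho(x_i^+-x_j^+),\\
z_{ji}^++z_{ij}^+&=(1-2\alpha)(z_{ji}+z_{ij})+2\alpha\rho(x_i^++x_j^+).
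\end{aligned}
$$

The first identity gives $u_i^+=\frac\beta{2\gamma}\sum_j(z_{ji}-z_{ij})$, and hence the recursion for $u$. The second gives $z_{ij}+z_{ji}=\rho(y_i^++y_j^+)$ by induction. The penalty term of (2) is therefore the $i$th block of

$$
\gamma u^++\tfrac{\beta\rho}2\big[(\mathbf L+\mathbf M)x-\mathbf My^+\big].
$$

Substituting $u^+$ and $y^+$ and rescaling proves (6). ∎

We use the notation

$$
\begin{gathered}
\Delta=x^+-x,\quad p=\Pi x,\quad w=\nabla f(x)+u,\quad g=\nabla f(x)+v,\\
X=\|x\|_S^2,\quad e=\|g\|^2+X+\|r\|^2,\quad T=\operatorname{diag}(t_i),\quad t_i=\tau_{i,k}/\tau_i.
\end{gathered}
$$

Then $\mathcal R=\|w\|^2+X$. The spectral bounds and (6) give

$$
\|Sx\|^2\le sX,\qquad \|p\|^2\le X/s_l, \tag{7}
$$

$$
v^+-v=2\alpha Sx+(1+2\alpha)S\Delta+(1-2\alpha)Q(\Delta-2\alpha r). \tag{8}
$$

For $s\le1$, it follows that $\|v-u\|^2=O(se)$ and $\mathcal R=O(e)$. Finally, $r^+=(1-2\alpha)r+\Delta$. With $\ell=|1-2\alpha|<1$, this implies

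$$
\|r^+\|^2-\|r\|^2\le-(1-\ell)\|r\|^2+\frac{\|\Delta\|^2}{1-\ell}. \tag{9}
$$

## Appendix III. Analysis for Small Step-Sizes

Constants in this appendix depend only on $\alpha$ and the work process. We assume $\varepsilon\le1$, so $s\le\varepsilon^2$ and $\Lambda\le\varepsilon s_l\le1$. We write

$$
\Phi\rightsquigarrow Y\quad\text{if}\quad\mathbb E_k\Phi^+-\Phi=Y+O(\varepsilon e).
$$

### A. Key bounds

**Lemma 2.** There are functions of the state and of $\xi_k$,

$$
\begin{aligned}
\Phi_1&=\tfrac12\|p\|^2+\tfrac1{4\alpha}\|w\|_{S^\dagger}^2+O\big(\|p\|\|g\|+\|g\|^2+s\|p\|^2\big),\\
\Phi_2&=\langle p,g\rangle+O(\|g\|^2),\\
\Phi_3&=N\big(F(\bar x)-F^*\big)+O(\|g\|^2),
\end{aligned}
$$

such that

$$
\begin{aligned}
\Phi_1&\rightsquigarrow\tfrac12\|\Pi g\|^2+\tfrac12\langle g,Hg\rangle-(1+\alpha)X,\\
\Phi_2&\rightsquigarrow-\|\Pi g\|^2+2\alpha X,\\
\Phi_3&\rightsquigarrow-\|(I-\Pi)g\|^2.
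\end{aligned}
$$

Moreover, $\|g\|^2\rightsquigarrow0$ and $\|\Delta\|=O(\|g\|)$.

*Proof.* **Step 1: one round.** Each local step changes the search direction by at most $\gamma L$ times its norm. After $l\le\tau_{i,k}$ steps, the change is at most $((1+\gamma L)^l-1)\|g_i\|=O(\Lambda)\|g_i\|$. Consequently,

$$
\begin{aligned}
\Delta&=-Tg+O(\Lambda\|g\|),\\
w^+&=w+2\alpha Sx+O(\Lambda\sqrt e),\\
g^+-g&=v^+-v+O(\Lambda\sqrt e)=2\alpha Sx+O\big((s+\Lambda)\sqrt e\big).
\end{aligned} \tag{10}
$$

Together with (7), this proves the last two claims.

**Step 2: averaging.** Let $A(\xi)$ be a matrix function with stationary mean $\bar A$. The series

$$
\hat A(\xi)=\sum_{h\ge0}\mathbb E[A(\xi_h)-\bar A\mid\xi_0=\xi]
$$

converges geometrically, and $\mathbb E_k\hat A^+-\hat A=\bar A-A$.

Let $(a,b)$ be either $(g,g)$ or $(p,Sx)$. By (7) and (10), $ab^\top$ changes by $O(\varepsilon e)$ in one round. For the second pair, use $\|p\|\|S\Delta\|=O(se/\sqrt{s_l})$. Therefore

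$$
\langle a,\hat Ab\rangle\rightsquigarrow\langle a,(\bar A-A)b\rangle.
$$

Adding this corrector replaces a drift term $\langle a,A(\xi_k)b\rangle$ by $\langle a,\bar Ab\rangle$. The corrector is $O(\|g\|^2)$ for the first pair and $O(s\|p\|^2)$ for the second.

**Step 3: the energy.** Let $W=\frac12\|p\|^2+\frac1{4\alpha}\|w\|^2_{S^\dagger}$. By (10) and $\|S^\dagger\|\le1/s_l$,

$$
W^+-W=-\langle p,Tg\rangle+\tfrac12\|\Pi Tg\|^2+\langle w,p\rangle+\alpha X+O(\Lambda e/s_l).
$$

By (6), $\langle w,p\rangle=\langle g,p\rangle-(1+2\alpha)X-(1-2\alpha)\langle Qr,p\rangle$. The last term is $O(se/\sqrt{s_l})$. Thus

$$
W^+-W=-\langle p,(T-I)g\rangle+\tfrac12\|\Pi Tg\|^2-(1+\alpha)X+O(\varepsilon e).
$$

To remove the first term, put $G=\operatorname{diag}(G_i(\xi_k))$, where

$$
G_i(\xi)=\sum_{h\ge1}\mathbb E[t_i(\xi_h)-1\mid\xi_0=\xi].
$$

The matrix $G$ has stationary mean zero and satisfies $G=\mathbb E_k[T-I+G^+]$. By (10),

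$$
\langle p^+,G^+g^+\rangle=\langle p,G^+g\rangle-\langle\Pi Tg,G^+g\rangle+2\alpha\langle p,G^+Sx\rangle+O(\varepsilon e).
$$

It follows that

$$
W-\langle p,Gg\rangle\rightsquigarrow\mathbb E_k\Big[\tfrac12\|\Pi Tg\|^2+\langle\Pi Tg,G^+g\rangle-2\alpha\langle p,G^+Sx\rangle\Big]-(1+\alpha)X.
$$

Apply Step 2 to the three terms in brackets. The third averages to zero. Both $T$ and $G^+$ are evaluated at $\xi_{k+1}$, so the first two average to

$$
\tfrac12\sum_{i,j}\Pi_{ij}\,\mathbb E[t_it_j+t_iG_j+G_it_j]\langle g_i,g_j\rangle=\tfrac12\sum_{i,j}\Pi_{ij}(1+\Sigma_{ij})\langle g_i,g_j\rangle.
$$

This constructs $\Phi_1$.

**Step 4: the other two functions.** By (8) and (10),

$$
\langle p^+,g^+\rangle-\langle p,g\rangle=-\langle\Pi g,Tg\rangle+2\alpha X+O(\varepsilon e).
$$

Here we used $\langle p,S\Delta\rangle=\langle Sx,\Delta\rangle=O(\sqrt s\,e)$.

Next, $f(x-p)=NF(\bar x)$, and $x-p$ changes by $(I-\Pi)\Delta$. Since $u\in\operatorname{range}S$,

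$$
(I-\Pi)\nabla f(x-p)=(I-\Pi)g+O(\Lambda\|p\|+s\|r\|).
$$

By smoothness, $NF(\bar x)$ therefore changes by $-\langle(I-\Pi)g,Tg\rangle+O(\varepsilon e)$. Step 2 replaces $T$ by $I$ in both increments, which gives $\Phi_2$ and $\Phi_3$.

The factor $s/\sqrt{s_l}$ was needed only for terms arising from $(1-2\alpha)Q$ or $G$. These vanish when $\alpha=1/2$ and the $\xi_k$ are independent. This justifies the alternative definition of $\varepsilon$. ∎

### B. Proof of Theorem 1

Choose $\theta$ as in (5), with $\nu=\nu_+$, and set

$$
\Psi=\Phi_1+\theta(\Phi_2+\Phi_3)+b\|g\|^2+\delta\|r\|^2.
$$

For large $b$ and small $s$, Young's inequality gives $\Psi\ge0$. By Lemma 2 and (9),

$$
\begin{aligned}
\mathbb E_k\Psi^+-\Psi\le{}&-\Big(\theta-\frac{1+\nu_+}2-O(\delta)\Big)\|g\|^2-(1+\alpha-2\alpha\theta)X\\
&-\delta(1-\ell)\|r\|^2+O(\varepsilon e).
\end{aligned}
$$

Choose $\delta>0$ small, and then $\bar\varepsilon$ small. The right side is then at most $-ce$. Summation gives $\sum_k\mathcal D_k=O(\Psi_0)$. Since $r_0=0$, (6) and (7) give $\Psi_0=O\big(N(F(\bar x_0)-F^*)+\mathcal D_0/s_l\big)$. ∎

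### C. Proof of Theorem 2

Choose $\theta$ with $(1+\alpha)/(2\alpha)<\theta<(1+\nu_-)/2$, and set

$$
\Psi=\Phi_1+\theta\Phi_2-b\Phi_3-\delta\|r\|^2.
$$

Write $g_c=(I-\Pi)g$. Since $H\succeq0$, we have $\langle g,Hg\rangle\ge\nu_-\|\Pi g\|^2-2\nu_+\|\Pi g\|\|g_c\|$. Lemma 2 and (9) give

$$
\begin{aligned}
\mathbb E_k\Psi^+-\Psi\ge{}&\Big(\frac{1+\nu_-}2-\theta\Big)\|\Pi g\|^2-\nu_+\|\Pi g\|\|g_c\|+b\|g_c\|^2\\
&+(2\alpha\theta-1-\alpha)X+\delta(1-\ell)\|r\|^2-O(\delta\|g\|^2+\varepsilon e).
\end{aligned}
$$

Choose $b$ large, then $\delta$ small, and then $\bar\varepsilon$ small. The right side is then at least $ce$.

We have $F(\bar x)\ge F^*$ and $\|g\|^2=O(\mathcal R+s^2\|r\|^2)$. For small $s$, the term $-\delta\|r\|^2$ absorbs the $s^2\|r\|^2$ contribution, so $\Psi\le C\mathcal R/s_l$. Together with $\mathcal R=O(e)$, this gives, after decreasing $c$,

$$
\mathbb E\Psi_{k+1}\ge(1+cs_l)\mathbb E\Psi_k,\qquad \mathcal D_k\ge cs_l\,\mathbb E\Psi_k.
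$$

Finally, $r_0=0$ and $g_0=\nabla f(x_0)$, so

$$
\Psi_0\ge\tfrac14\|p_0\|^2-O\big(\|\nabla f(x_0)\|^2+N(F(\bar x_0)-F^*)\big).
$$

This is positive by (4). ∎

## Appendix IV. Analysis for Convex Costs

Constants now depend only on $\alpha$ and $\nu$, and $s\le1$. Let $x^*$ also denote the rescaled, stacked minimizer, and put $u^*=-\nabla f(x^*)\in\operatorname{range}S$.

Subtract $x^*$ from $x,y$ and $u^*$ from $u,v$. Replace each $f_i$ by $f_i(x_i^*+\cdot)-f_i(x_i^*)+\langle u_i^*,\cdot\rangle$. This preserves the recursions and the quantities $g,w,r,X$. We may therefore assume

$$
f_i\ge f_i(0)=0,\qquad\|\nabla f\|^2\le2\Lambda f.
$$

### A. Key bounds

**Lemma 3.** Let $h_i=f_i+\langle v_i,\cdot\rangle$ and $g_i'=\nabla h_i(x_i^+)$. If $\gamma\le1/L$, then $\|g_i'\|\le\|g_i\|$, $\|\Delta_i\|\le t_i\|g_i\|$, and

$$
h_i(x_i)-h_i(x_i^+)\ge t_i\|g_i'\|^2, \tag{11}
$$

$$
\tfrac12\|x_i^+\|^2\le\tfrac12\|x_i\|^2-t_ih_i(x_i)+\tfrac12t_i^2\|g_i\|^2. \tag{12}
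$$

*Proof.* Write $\eta=1/\tau_i$ and $g^l=\nabla h_i(\phi^l)$. The function $h_i$ is convex and $1/\eta$-smooth. Cocoercivity gives $\langle g^l-g^{l+1},g^l\rangle\ge\|g^l-g^{l+1}\|^2$, that is, $\langle g^l,g^{l+1}\rangle\ge\|g^{l+1}\|^2$. Hence $\|g^l\|$ is nonincreasing, which proves the first two claims. Convexity also gives

$$
\eta\|g^{l+1}\|^2\le\eta\langle g^l,g^{l+1}\rangle\le h_i(\phi^l)-h_i(\phi^{l+1})\le\eta\|g^l\|^2.
$$

Summing the lower bounds proves (11). The upper bounds and $h_i(0)=0$ give

$$
\langle g^l,\phi^l\rangle\ge h_i(\phi^l)\ge h_i(x_i)-l\eta\|g_i\|^2.
$$

Therefore $\frac12\|\phi^{l+1}\|^2-\frac12\|\phi^l\|^2\le-\eta h_i(x_i)+(l+\frac12)\eta^2\|g_i\|^2$. Summing over $l<\tau_{i,k}$ proves (12). ∎

**Lemma 4.** For $b>0$, define

$$
U=\frac{\|u\|_{S^\dagger}^2+(1-2\alpha)\|y\|_Q^2}{4\alpha},\qquad W=\tfrac12\|x\|^2+U,\qquad J=f(x)+\langle u,x\rangle+b\|g\|^2.
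$$

Then

$$
\begin{aligned}
\mathbb E_kW^+-W&\le-f(x)+\tfrac{1+\nu}2\|g\|^2-(1+\alpha)X+O(se),\\
\mathbb E_kJ^+-J&\le-\Big(1-\frac{1+\nu}{4b}\Big)\|g\|^2+2\alpha X+O\big((1+b)\sqrt s\,e\big).
\end{aligned}
$$

*Proof.* Expanding $U^+$ with (6) gives the identity

$$
\langle v,x\rangle=U^+-U+(1+\alpha)X+(1-2\alpha)(1-\alpha)\|r\|_Q^2.
$$

Sum (12) over $i$ and use $\mathbb E_kt_i=1$ and $\mathbb E_kt_i^2\le1+\nu$. This proves the first inequality.

For the second, put $h=\sum_ih_i$ and $Z=\|g\|^2-\|g'\|^2$. Each agent's contribution to $Z$ is nonnegative. From (11) and $\min(t,b)\ge t-t^2/(4b)$,

$$
\mathbb E_k[h(x)-h(x^+)]\ge\mathbb E_k\sum_i\min(t_i,b)\|g_i'\|^2\ge\Big(1-\frac{1+\nu}{4b}\Big)\|g\|^2-b\,\mathbb E_kZ.
$$

The increment of $f(x)+\langle u,x\rangle$ equals

$$
h(x^+)-h(x)+2\alpha X+\langle u-v+2\alpha Sx,\Delta\rangle.
$$

Since $\mathbb E_k\|\Delta\|^2\le(1+\nu)\|g\|^2$, the last term has conditional mean $O(\sqrt s\,e)$.

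Finally, $g^+=g'+v^+-v$, and (8) gives $\mathbb E_k\|v^+-v\|^2=O(se)$. Hence

$$
\mathbb E_k\|g^+\|^2-\|g\|^2\le-\mathbb E_kZ+O(\sqrt s\,e).
$$

Adding $b$ times this inequality cancels $Z$. ∎

### B. Proofs of Theorem 3 and Corollary 1

Choose $\theta$ as in (5), and then $b$ so that $\theta\big(1-\frac{1+\nu}{4b}\big)>\frac{1+\nu}2$. Set $\Psi=W+\theta J+\delta\|r\|^2$. For small $\delta$ and then small $\bar s$, Lemma 4 and (9) give

$$
\mathbb E_k\Psi^+\le\Psi-f(x)-ce. \tag{13}
$$

We have $|\langle u,x\rangle|\le\sqrt s\,\|u\|_{S^\dagger}\|x\|$ and $\|y\|_Q^2\le2s(\|x\|^2+\|r\|^2)$. After decreasing $\bar s$,

$$
\Psi\asymp\|x\|^2+\|u\|_{S^\dagger}^2+f(x)+\|g\|^2+\|r\|^2. \tag{14}
$$

The initial values in Lemma 1 and the bound $f(x_0)\le\|\nabla f(x_0)\|\|x_0\|$ give $\Psi_0=O(V_0)$. Summing (13) proves $\sum_k\mathcal D_k=O(V_0)$.

For almost sure convergence, note that $\Psi_k$ is a nonnegative supermartingale and $\sum_k(f(x_k)+e_k)<\infty$ almost surely. Thus $\Psi_k$ converges, $x_k$ is bounded, and $f(x_k)$, $g_k$, $X_k$, $r_k$ and $u_k$ tend to zero. Every cluster point of $x_k$ therefore represents a common minimizer.

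Undo the translation. It follows that $\|x_k-x^*\|_P$ converges almost surely, where $P=I+\frac{1-2\alpha}{2\alpha}Q$ is positive definite for small $s$. This holds simultaneously for a countable dense set of minimizers, and hence for all minimizers. Taking $x^*$ to be a cluster point proves Theorem 3.

For Corollary 1, return to the translated variables. Strong convexity gives $\|x\|^2\le2f(x)/(\gamma\mu\tau_l)$. Also, $u=g-\nabla f(x)-(v-u)$ gives $\|u\|_{S^\dagger}^2=O\big((e+\Lambda f(x))/s_l\big)$. By (14), $\Psi=O\big(K_*(f(x)+e)\big)$. Thus (13) yields $\mathbb E_k\Psi^+\le(1-c/K_*)\Psi$, and (14) completes the proof. ∎

## Appendix V. Proof of Theorem 4

The coordinates decouple, so we may take $n=1$ and $p_0\ne0$. Here $v=u+2Sx$, $\Delta=-Tv$ and $u^+=u+Sx$. Put $\nu_N=(1-1/N)\nu$ and

$$
W=\tfrac12\big(\|p\|^2+\|u\|_{S^\dagger}^2\big),\qquad J=\langle u,x\rangle+\tfrac12X,\qquad\Psi=W+\theta J.
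$$

Since $\Pi v=v$, independence gives $\mathbb E_k\|\Pi Tv\|^2=(1+\nu_N)\|v\|^2$. Direct expansion yields

$$
\mathbb E_kW^+-W=\tfrac{1+\nu_N}2\|v\|^2-\tfrac32X,\qquad J^+-J=\langle v,\Delta\rangle+X+\tfrac12\|\Delta\|_S^2.
$$

Therefore

$$
\mathbb E_k\Psi^+-\Psi\ge\Big(\frac{1+\nu_N}2-\theta\Big)\|v\|^2+\Big(\theta-\frac32\Big)X. \tag{15}
$$

### A. Divergence in mean square

Choose $3/2<\theta<\min\{5/3,(1+\nu_N)/2\}$. The assumption on $\beta$ means $\|S\|\le1$. Since $u_0=-2Sx_0$,

$$
\Psi_0=\tfrac12\|p_0\|^2+\big(2-\tfrac32\theta\big)X_0>0.
$$

Both $\mathcal R$ and the right side of (15) are positive definite quadratic forms in $(p,u)\in(\operatorname{range}S)^2$. Each therefore dominates a positive multiple of $\Psi$. It follows that $\mathbb E\Psi_k$ and $\mathcal D_k$ grow exponentially.

### B. Almost sure divergence

Put $h=\sqrt{\beta\rho\tau/2}$ and $\Omega=\mathbf L^{1/2}$. Write $u=h\Omega q$ with $q\perp\mathbf 1$, and let $\zeta=p+\mathrm iq$. Constants below may depend on $N$ and the law of the work, but not on $h$. The recursion becomes

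$$
p^+=p-\Pi T(h\Omega q+2h^2\Omega^2p),\qquad q^+=q+h\Omega p.
$$

Thus

$$
\zeta^+-\zeta=O(h\|\zeta\|),\qquad\mathbb E_k\zeta^+-\zeta=\mathrm ih\Omega\zeta+O(h^2\|\zeta\|). \tag{16}
$$

In particular, $\zeta$ never vanishes when $h$ is small.

Take $\theta=1+\nu_N/4$, so that both coefficients in (15) equal $(\nu_N-2)/4$. We have $\Psi=\frac12\|\zeta\|^2(1+O(h))$ and

$$
\Psi^+-\Psi=-h\sum_i(t_i-1)p_i(\Omega q)_i+O(h^2\|\zeta\|^2).
$$

Expanding the logarithm and using (15) gives

$$
\mathbb E_k\log\frac{\Psi^+}{\Psi}\ge h^2Y(\zeta)-O(h^3), \tag{17}
$$

where

$$
Y(\zeta)=\frac{\nu_N-2}2\frac{\|\Omega\zeta\|^2}{\|\zeta\|^2}-2\nu\frac{\sum_ip_i^2(\Omega q)_i^2}{\|\zeta\|^4}.
$$

We next average $Y$ along the flow $\zeta(t)=\exp(\mathrm i\Omega t)\zeta$. For the path, the positive eigenvalues of $\Omega$ and their orthonormal eigenvectors are

$$
\omega_j=2\cos\frac{(N-j)\pi}{2N},\qquad\psi_j(i)=\sqrt{\frac2N}\cos\frac{\pi j(i-1/2)}N,\qquad1\le j<N.
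$$

Since $N$ is a power of two, $\cos(\pi/(2N))$ has degree $\varphi(4N)/2=N$ over $\mathbb Q$, where $\varphi$ is Euler's function. The $\omega_j$ are integer polynomials in this number, of distinct degrees below $N$. They are therefore rationally independent. In particular, $\omega_a+\omega_b=\omega_c+\omega_d$ only if $\{a,b\}=\{c,d\}$.

It follows that the time average of $|\sum_jb_j\exp(\mathrm i\omega_jt)|^4$ is at most $2(\sum_j|b_j|^2)^2$. Since $\psi_j(i)^2\le2/N$, the averages of $|\zeta_i(t)|^4$ and $|(\Omega\zeta(t))_i|^4$ are at most $8\|\zeta\|^4/N^2$ and $8\|\Omega\zeta\|^4/N^2$. By Cauchy–Schwarz, the average of $\sum_ip_i^2(\Omega q)_i^2$ is at most $8\|\zeta\|^2\|\Omega\zeta\|^2/N$.

The flow preserves $\|\zeta\|$ and $\|\Omega\zeta\|$. Hence the time average $\bar Y$ satisfies

$$
\bar Y(\zeta)\ge\frac12\Big(\nu-2-\frac{33\nu}N\Big)\lambda_l=:c_0>0.
$$

Finally, expand

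$$
Y(\zeta(t))=\bar Y(\zeta)+\sum_mY_m(\zeta)\exp(\mathrm i\mu_mt).
$$

The sum is finite, and its frequencies $\mu_m$ are distinct and nonzero. Each $Y_m$ is smooth away from zero and homogeneous of degree zero. The real function $B=-\sum_mY_m/(\mathrm i\mu_m)$ has derivative $\bar Y-Y$ along the flow. By (16),

$$
\mathbb E_kB^+-B=h(\bar Y-Y)+O(h^2).
$$

Together with (17), this shows that $\log\Psi+hB$ has conditional drift at least $c_0h^2/2$ for small $h$. Its increments are bounded, and so is $B$. The strong law for martingales gives $\liminf_kk^{-1}\log\Psi_k\ge c_0h^2/2$ almost surely. Since $\mathcal R\ge h^2\lambda_l\|\zeta\|^2$, the proof is complete. ∎
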